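\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\noindent Research article

\bigskip
\noindent{\Large\bf A short proof of the limit theorem for the maximum likelihood estimator in the sub-fractional Vasicek model}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\head{Abstract:} We give a short proof of Prakasa Rao's theorem that the maximum likelihood estimator of the speed of mean reversion in the sub-fractional Vasicek model is asymptotically normal with convergence of all moments. The proof uses the exponential martingale and one concavity argument, and it does not need the moment hypothesis of the theorem. Separately, we show that the remaining hypothesis always holds and that the limiting variance is $2\beta$.

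\head{Keywords and phrases:} Sub-fractional Brownian motion; Vasicek model; maximum likelihood estimator; convergence of moments; exponential martingale.

\head{MSC 2020:} Primary 62M09, Secondary 60G22.

\section{Introduction}

In a linear model with fractional noise, the error of the maximum likelihood estimator (MLE) of a drift parameter is a martingale divided by its quadratic variation, the observed information. Kleptsyna and Le Breton [11] proved strong consistency of the MLE for the fractional Ornstein-Uhlenbeck process. Brouste and Kleptsyna [4] and Bercu et al.\ [1] obtained asymptotic normality. Chigansky and Kleptsyna [6] proved asymptotic normality and convergence of moments for mixed fractional noise. The fractional version of the interest rate model of Vasicek [18] was treated by Lohvinenko and Ralchenko [12,13], Tanaka et al.\ [16] and Chiba and Takabatake [5].

Prakasa Rao [14] considered the equation
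$$dX_t=(\alpha-\beta X_t)\,dt+d\zeta_t,$$
where $\zeta$ is the sub-fractional Brownian motion of Bojdecki et al.\ [3] with Hurst index $H>\frac12$. His main result, Theorem 4.1 of [14], makes two assumptions on the observed information per unit time, $A_T$. If $A_T$ tends in probability to a constant $C>0$, then the normalized error of the MLE of $\beta$ tends in law to $N(0,C^{-1})$. If also the positive moments of $A_T$ have finite limits, then all moments of the error converge.

The argument for the moments in [14] has the same form as that in [6]. The Cauchy-Schwarz and Burkholder-Davis-Gundy inequalities reduce the problem to bounds on both the positive and the negative moments of $A_T$. In [6], for a different noise, these bounds come from the analysis of a matrix Riccati equation. In [14] the positive moments are assumed bounded, and the negative moment appearing in (4.15) there is not estimated. We are not aware of another proof of the theorem.

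This paper gives a proof in which no moment of $A_T$ is estimated. An inequality of de la Pe\~na [7] (see also Bercu and Touati [2], Theorem 4.2) bounds the tail of the error by the Laplace transform of $A_T$. That transform is concave on a log-log scale, so its pointwise convergence already forces the uniform decay we need. This is the whole proof, and it is given in Section 3. Section 2 fixes the notation. Section 4 is a supplement: it shows that $A_T$ always tends to $1/(2\beta)$, recovers the other limit theorems of [14] without hypotheses, and finds the joint limit law of the two estimators, which was left open there.

\section{Sub-fractional Brownian motion}

Fix $H\in(\frac12,1)$ and put $\gamma=H-\frac12$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The standard facts on continuous local martingales used below are in Revuz and Yor [15].

A {\it sub-fractional Brownian motion} is a continuous centered Gaussian process $\zeta$ with
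$$E[\zeta_s\zeta_t]=s^{2H}+t^{2H}-\tfrac12\big[(s+t)^{2H}+|t-s|^{2H}\big],\qquad s,t\ge0.$$
Convexity of $t^{2H}$ gives $\|\zeta_t-\zeta_s\|_2\le|t-s|^H$. We quote the moving average representation of Dzhaparidze and van Zanten [8] (see also Tudor [17]).

\head{Theorem 2.1:} {\it There are a constant $a_H>0$ and a standard Brownian motion $W$, generating the same filtration as $\zeta$, such that for step functions $f$
\begin{equation}\label{rep}
\int_0^t f\,d\zeta=\int_0^t\mathcal Kf\,dW,\qquad
\mathcal Kf(r)=a_H\,r^{1-\gamma}\int_r^t f(s)(s^2-r^2)^{\gamma-1}ds.
\end{equation}}

Formula (\ref{rep}) defines the Wiener integral whenever $\mathcal K|f|\in L^2[0,t]$. The operator $\mathcal K$ is bounded on $L^2[0,t]$, since its kernel is at most $a_H(s-r)^{\gamma-1}$. Put $d_H=2/(a_HB(\gamma,1-\gamma))$ and, for $0<s<t$,
\begin{equation}\label{ker}
g(t,s)=d_H\,s\,(t^2-s^2)^{-\gamma},\qquad
k_H(t,s)=d_H\Big[\frac{g(t,s)}{t}+\int_s^t\frac{g(u,s)}{u^2}\,du\Big].
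\end{equation}
A beta integral in the variable $s^2$ gives $\mathcal Kg(t,\cdot)(r)=r^{1-\gamma}$ for $r<t$. Tonelli's theorem then gives $\mathcal Kk_H(t,\cdot)(r)=d_Hr^{-\gamma}$. Thus
\begin{equation}\label{mart}
\int_0^tg(t,s)\,d\zeta_s=\int_0^ts^{1-\gamma}dW_s,\qquad
M_t:=\int_0^tk_H(t,s)\,d\zeta_s=d_H\int_0^ts^{-\gamma}dW_s .
\end{equation}
The process $M$ is the {\it fundamental martingale}. Its quadratic variation is
$$w_t=\lambda_Ht^{2-2H},\qquad \lambda_H=d_H^2/(2-2H),$$
and integration of (\ref{ker}) shows that $\int_0^tk_H(t,s)\,ds=w_t$. The second identity in (\ref{mart}) is equation (2.8) of [14], and it determines $k_H$. We have derived (\ref{ker}) because the closed form printed in [14] contains misprints. The explicit kernels are used only in Section 4.

\section{Sub-fractional Vasicek model}

Let $\beta>0$, let $\alpha$ and $x_0$ be real, and let
$$X_t=x_0+\int_0^t(\alpha-\beta X_s)\,ds+\zeta_t,\qquad t\ge0.$$
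As in [14], set
$$Z_t=\int_0^tk_H(t,s)\,dX_s,\qquad P_H(t)=\frac{d}{dw_t}\int_0^tk_H(t,s)X_s\,ds,$$
so that $dZ=(\alpha-\beta P_H)\,dw+dM$. The existence of the adapted process $P_H$, with paths in $L^2([0,T],dw)$, is part of the setting of [14]. It is also confirmed independently in the proof of Theorem 4.1 below. The MLEs maximize the log-likelihood
$$\Lambda_T(\alpha,\beta)=\int_0^T(\alpha-\beta P_H)\,dZ-\frac12\int_0^T(\alpha-\beta P_H)^2dw,$$
without sign constraints, as in the formulas of [14]. At the true parameter,
\begin{equation}\label{lik}
\Lambda_T(\alpha+u,\beta+v)-\Lambda_T(\alpha,\beta)=\int_0^T(u-vP_H)\,dM-\frac12\int_0^T(u-vP_H)^2dw.
\end{equation}

The random part of $X$ is the sub-fractional Ornstein-Uhlenbeck process
$$U_t=X_t-EX_t=\int_0^te^{-\beta(t-s)}d\zeta_s,$$
which is the solution for $\alpha=x_0=0$. Write $\tilde P_H$ for the process $P_H$ formed from $U$, and $\beta_T^*$ for the corresponding MLE of $\beta$. Taking $u=0$ in (\ref{lik}) gives
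$$\sqrt T(\beta_T^*-\beta)=-\frac{S_T}{A_T},\qquad
S_T=\frac1{\sqrt T}\int_0^T\tilde P_H\,dM,\qquad A_T=\frac1T\int_0^T\tilde P_H^2\,dw.$$
The integrals $\int_0^t\tilde P_H\,dw=\int_0^tk_H(t,s)U_s\,ds$ form a centered Gaussian process, and step functions are dense in $L^2([0,T],dw)$. Hence $\tilde P_H$ is a centered Gaussian element of that Hilbert space.

The following is Theorem 4.1 of [14] with its moment hypothesis deleted.

\head{Theorem 3.1:} {\it Assume that $A_T\to C$ in probability as $T\to\infty$, where $C>0$ is a constant. Then $\sqrt T(\beta_T^*-\beta)\to N(0,C^{-1})$ in law and, with $\xi$ standard normal,
$$E\big[(\sqrt T(\beta_T^*-\beta))^p\big]\to E\big[(C^{-1/2}\xi)^p\big]\quad\mbox{for every integer }p\ge1.$$}

\head{Proof:} {\it Step 1: the limit law.} The variables $S_T$ and $A_T$ are the terminal value and the terminal quadratic variation of a continuous local martingale on $[0,T]$. Stop it when its quadratic variation reaches $C+1$, and call the new terminal values $S_T'$ and $A_T'=\min(A_T,C+1)$. For real $u$, the exponential local martingale with parameter $iu$ is then bounded, so
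$$E\exp(iuS_T'+u^2A_T'/2)=1.$$
Since $A_T'$ is bounded and tends to $C$ in probability, $Ee^{iuS_T'}\to e^{-u^2C/2}$. Also $\Pr(S_T\ne S_T')\to0$. Hence $S_T\to N(0,C)$ and $-S_T/A_T\to N(0,C^{-1})$ in law.

\smallskip
{\it Step 2: the tail.} For $x>0$ put $\varphi_T(x)=Ee^{-x^2A_T/2}$. A positive local martingale is a supermartingale, so $Ee^{\pm xS_T-x^2A_T/2}\le1$. By the Markov and Cauchy-Schwarz inequalities,
\begin{equation}\label{tail}
\Pr(\pm S_T\ge xA_T)\le E\Big[\big(e^{\pm xS_T-x^2A_T/2}\big)^{1/2}\big(e^{-x^2A_T/2}\big)^{1/2}\Big]\le\varphi_T(x)^{1/2}.
\end{equation}

\smallskip
{\it Step 3: concavity.} The variable $A_T$ is the squared norm of a centered Gaussian element. Diagonalizing the covariance gives $A_T=\sum_j\mu_j\xi_j^2$, with independent standard normal $\xi_j$ and constants $\mu_j=\mu_j(T)\ge0$. Therefore
$$\log\varphi_T(x)=-\frac12\sum_j\log(1+\mu_jx^2).$$
This is a concave function of $\log x$, because $y\mapsto\log(1+\mu e^{2y})$ is convex.

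Given $m>0$, choose $b>1$ with $e^{-C(b^2-1)/2}<b^{-m}$. Since $\varphi_T(x)\to e^{-Cx^2/2}$ for each $x$, there is $T_0$ such that $\varphi_T(b)/\varphi_T(1)\le b^{-m}$ for $T\ge T_0$. On the log-log scale, this says that the chord from $1$ to $b$ has slope at most $-m$. By concavity, so does the chord from $1$ to any $x\ge b$. As $\varphi_T(1)\le1$, we get
\begin{equation}\label{decay}
\varphi_T(x)\le x^{-m}\qquad(x\ge b,\ T\ge T_0).
\end{equation}

Letting $x\to\infty$ shows that $A_T>0$ almost surely for $T\ge T_0$. By (\ref{tail}) and (\ref{decay}),
$$\Pr\big(\sqrt T\,|\beta_T^*-\beta|\ge x\big)\le2x^{-m/2}\qquad(x\ge b,\ T\ge T_0).$$
For $m>2p$ this makes the $p$-th powers uniformly integrable, and Step 1 gives the convergence of their means. \done

\head{Remarks:} Step 1 is the usual proof of the central limit theorem for continuous martingales, and Step 2 is de la Pe\~na's argument [7]. Both apply to any family of continuous local martingales started at zero. Step 3 applies to any family of centered Gaussian elements whose squared norms tend in probability to a positive constant. The product formula in it is classical and also appears in [6]. Related results, in which negative moments of Gaussian polynomials are controlled through a spectrum, are due to Hu et al.\ [10] and Herry et al.\ [9]. What we add is the use of concavity to get (\ref{decay}) from the convergence of $\varphi_T$ at two points.

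\section{Verification of the hypothesis}

We now compare $P_H$ with the ordinary Ornstein-Uhlenbeck process driven by $W$. For fractional Brownian motion with $H<\frac12$, a different splitting of the integrand into a main term and a remainder is used in Chiba and Takabatake [5]. Put
$$V_t=\int_0^te^{-\beta(t-s)}dW_s,\qquad q_t=d_Ht^{-\gamma}P_H(t),$$
$$N_T=\int_0^TP_H\,dM=\int_0^Tq_t\,dW_t,\qquad I_T=\int_0^TP_H^2\,dw=\int_0^Tq_t^2\,dt.$$
The letter $K$ denotes constants that do not depend on time.

\head{Theorem 4.1:} {\it For all $\alpha$, $x_0$ and $\beta>0$,
\begin{equation}\label{comp}
\|q_t-V_t\|_2\le Kt^{-\gamma},\qquad t>0,
\end{equation}
and $I_T/T\to1/(2\beta)$ in $L^1$. In particular, the hypothesis of Theorem 3.1 holds with $C=1/(2\beta)$.}

\head{Proof:} Subtracting $\alpha/\beta$ from $X$ changes $q_t$ by a constant multiple of $t^{-\gamma}$, so we may take $\alpha=0$. Then
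$$X_t=e^{-\beta t}(x_0+\zeta_t)+\beta\int_0^te^{-\beta(t-s)}(\zeta_t-\zeta_s)\,ds,$$
and $\|\zeta_t-\zeta_s\|_2\le|t-s|^H$ gives $\sup_t\|X_t\|_2<\infty$. Let
$$h(t,s)=(\partial_t+\partial_s)g(t,s)=d_H(t^2-s^2)^{-\gamma}\Big(1-\frac{2\gamma s}{t+s}\Big),$$
and define the continuous processes
$$F_t=\int_0^tg(t,s)X_s\,ds,\qquad R_t=\int_0^th(t,s)X_s\,ds,$$
$$G_t=\int_0^tg(t,s)\,dX_s=-\beta F_t+\int_0^ts^{1-\gamma}dW_s.$$
The last equality is (\ref{mart}). Since $0\le h(t,s)\le d_H(t^2-s^2)^{-\gamma}$, we have $\|R_t\|_2\le Kt^{1-2\gamma}$.

For fixed $t$, the function $f(s)=\int_s^tg(u,s)\,du=\int_0^{t-s}g(s+v,s)\,dv$ tends to zero at $s=0$ and $s=t$. It has the integrable derivative $f'(s)=-g(t,s)+\int_s^th(u,s)\,du$. The functions $g(u,\cdot)$, $u\le t$, are bounded in $L^2$, so Fubini's theorem applies to the Wiener integral. Integrating by parts,
$$\int_0^tG_u\,du=\int_0^tf\,dX=-\int_0^tf'(s)X_s\,ds=F_t-\int_0^tR_u\,du.$$
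Thus $F'=G+R$. By (\ref{ker}),
$$\int_0^tk_H(t,s)X_s\,ds=d_H\Big[\frac{F_t}t+\int_0^t\frac{F_u}{u^2}\,du\Big],$$
which has derivative $d_HF_t'/t$. So $P_H$ exists and $q_t=t^{\gamma-1}(G_t+R_t)$.

Solving the linear equation $dG_t=-\beta(G_t+R_t)\,dt+t^{1-\gamma}dW_t$, $G_0=0$, we find
$$q_t-V_t=\int_0^te^{-\beta(t-s)}\big[(s/t)^{1-\gamma}-1\big]dW_s+t^{\gamma-1}\Big[R_t-\beta\int_0^te^{-\beta(t-s)}R_s\,ds\Big].$$
The first term has norm at most $Kt^{-\gamma}$, because
$$0\le1-(s/t)^{1-\gamma}\le1-s/t\le t^{-\gamma}(t-s)^\gamma.$$
So does the second, because $\|R_s\|_2\le Kt^{1-2\gamma}$ for $s\le t$. This proves (\ref{comp}).

It follows that $E\int_0^T(q_t-V_t)^2dt\le KT^{1-2\gamma}=o(T)$, and in particular $I_T<\infty$. By It\^o's formula,
$$2\beta\int_0^TV_t^2\,dt=T+2\int_0^TV_t\,dW_t-V_T^2.$$
As $EV_t^2\le1/(2\beta)$, this gives $T^{-1}\int_0^TV_t^2dt\to1/(2\beta)$ in $L^1$. The Cauchy-Schwarz inequality transfers the limit to $I_T/T$. \done

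Let $\hat\alpha_T$ be the MLE of $\alpha$ when $\beta$ is known, $\hat\beta_T$ the MLE of $\beta$ when $\alpha$ is known, and $(\tilde\alpha_T,\tilde\beta_T)$ the joint MLE. Put $\bar P_T=w_T^{-1}\int_0^TP_H\,dw$. Maximizing the quadratic (\ref{lik}) gives
\begin{equation}\label{single}
\hat\alpha_T-\alpha=\frac{M_T}{w_T},\qquad\hat\beta_T-\beta=-\frac{N_T}{I_T},
\end{equation}
\begin{equation}\label{joint}
\tilde\beta_T-\beta=-\frac{N_T-\bar P_TM_T}{I_T-w_T\bar P_T^2},\qquad
\tilde\alpha_T-\alpha=\frac{M_T}{w_T}+\bar P_T(\tilde\beta_T-\beta).
\end{equation}
These are the estimators of Theorems 3.1--3.3 of [14].

\head{Theorem 4.2:} {\it For all $\alpha$, $x_0$ and $\beta>0$ the following hold, with limits taken as $T\to\infty$.

(i) $\hat\alpha_T$ is unbiased and strongly consistent, and $T^{1-H}(\hat\alpha_T-\alpha)$ has the law $N(0,\lambda_H^{-1})$.

(ii) $\hat\beta_T$ is strongly consistent, and $\sqrt{I_T}\,(\hat\beta_T-\beta)\to N(0,1)$ in law.

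(iii) $\big(T^{1-H}(\tilde\alpha_T-\alpha),\sqrt T(\tilde\beta_T-\beta)\big)\to N\big(0,\mathrm{diag}(\lambda_H^{-1},2\beta)\big)$ in law.

(iv) Each of $\sqrt T(\beta_T^*-\beta)$, $\sqrt T(\hat\beta_T-\beta)$ and $\sqrt T(\tilde\beta_T-\beta)$ tends to $N(0,2\beta)$ in law, with convergence of all moments.}

\head{Proof:} Steps 1--3 are those in the proof of Theorem 3.1.

(i), (ii). The increasing process $I_T$ tends to infinity in probability by Theorem 4.1, and hence almost surely. Also $w_T\to\infty$. Strong consistency follows from (\ref{single}) and the strong law for continuous local martingales. The variable $M_T$ has the law $N(0,w_T)$, and Step 1 gives $N_T/\sqrt T\to N(0,1/(2\beta))$. The remaining assertions follow.

(iii). We have $w_T\bar P_T=\int_0^Td_Ht^{-\gamma}q_t\,dt$. By (\ref{comp}), the contribution of $q-V$ to this integral has $L^2$ norm at most $Kw_T$. By the It\^o isometry and Young's convolution inequality, that of $V$ has norm at most $\sqrt{w_T}/\beta$. Thus the Gaussian variables $\bar P_T$, $T\ge1$, are bounded in $L^2$, and so in every $L^p$. Since $w_T/T\to0$,
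\begin{equation}\label{small}
w_T\bar P_T^2/T\to0\quad\mbox{and}\quad\bar P_TM_T/\sqrt T\to0\quad\mbox{in every }L^p,\ p<\infty.
\end{equation}
By (\ref{joint}) and $H>\frac12$, the vector in (iii) therefore differs from
$$\big(\lambda_H^{-1/2}M_T/\sqrt{w_T},\ -2\beta N_T/\sqrt T\big)$$
by a term tending to zero in probability. For real $u,v$, the local martingale $uM/\sqrt{w_T}+vN/\sqrt T$ on $[0,T]$ has terminal quadratic variation
$$u^2+2uv\bar P_T\sqrt{w_T/T}+v^2I_T/T,$$
which tends to $u^2+v^2/(2\beta)$ in probability. Step 1 and the Cram\'er-Wold device give (iii).

(iv). For $\beta_T^*$, combine Theorems 3.1 and 4.1. For the other two estimators only uniform integrability remains. Adding a deterministic vector to a centered Gaussian element $\eta$ cannot increase $Ee^{-x^2\|\eta\|^2/2}$, because in each coordinate
$$Ee^{-x^2(c+\sqrt\mu\,\xi)^2/2}=(1+\mu x^2)^{-1/2}\exp\Big(-\frac{c^2x^2}{2(1+\mu x^2)}\Big).$$
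As $P_H-\tilde P_H$ is deterministic, (\ref{decay}) holds with $I_T/T$ in place of $A_T$. Step 2 then settles the case of $\hat\beta_T$.

For $\tilde\beta_T$, the normalized denominator $D_T=(I_T-w_T\bar P_T^2)/T$ is the squared norm of $T^{-1/2}(P_H-\bar P_T)$ in $L^2([0,T],dw)$. It tends to $1/(2\beta)$ in probability by (\ref{small}). Step 3 gives (\ref{decay}) for $D_T$ when $\alpha=x_0=0$, and the preceding observation extends it to all $\alpha$ and $x_0$. Hence $\Pr(D_T\le x^{-2})\le e^{1/2}x^{-m}$ for $x\ge b$ and $T\ge T_0$. For each $p$, the variables $1/D_T$ are thus bounded in $L^p$ for large $T$. Since $q_t$ is Gaussian,
$$\|I_T\|_p\le\int_0^T\|q_t\|_{2p}^2\,dt\le K\,EI_T=O(T).$$
By the Burkholder-Davis-Gundy inequality and (\ref{small}), the normalized numerator $(N_T-\bar P_TM_T)/\sqrt T$ is also bounded in each $L^p$ for large $T$. H\"older's inequality completes the proof. \done

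\head{References:}
\begin{description}

\item{[1]} B. Bercu, L. Coutin and N. Savy, Sharp large deviations for the fractional Ornstein-Uhlenbeck process, arXiv:0810.4491.

\item{[2]} B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications, {\it Ann. Appl. Probab.}, {\bf 18} (2008), 1848-1869.

\item{[3]} T. Bojdecki, L.G. Gorostiza and A. Talarczyk, Sub-fractional Brownian motion and its relation to occupation times, {\it Statist. Probab. Lett.}, {\bf 69} (2004), 405-419.

\item{[4]} A. Brouste and M. Kleptsyna, Asymptotic properties of MLE for partially observed fractional diffusion system, {\it Stat. Inference Stoch. Process.}, {\bf 13} (2010), 1-13.

\item{[5]} K. Chiba and T. Takabatake, Asymptotically efficient estimation of ergodic rough fractional Ornstein-Uhlenbeck process under continuous observations, arXiv:2204.03271.

\item{[6]} P. Chigansky and M. Kleptsyna, Statistical analysis of the mixed fractional Ornstein-Uhlenbeck process, arXiv:1507.04194.

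\item{[7]} V.H. de la Pe\~na, A general class of exponential inequalities for martingales and ratios, {\it Ann. Probab.}, {\bf 27} (1999), 537-564.

\item{[8]} K. Dzhaparidze and H. van Zanten, A series expansion of fractional Brownian motion, {\it Probab. Theory Related Fields}, {\bf 130} (2004), 39-55.

\item{[9]} R. Herry, D. Malicet and G. Poly, Superconvergence phenomenon in Wiener chaoses, arXiv:2303.02628.

\item{[10]} Y. Hu, F. Lu and D. Nualart, Convergence of densities of some functionals of Gaussian processes, {\it J. Funct. Anal.}, {\bf 266} (2014), 814-875.

\item{[11]} M.L. Kleptsyna and A. Le Breton, Statistical analysis of the fractional Ornstein-Uhlenbeck type process, {\it Stat. Inference Stoch. Process.}, {\bf 5} (2002), 229-248.

\item{[12]} S. Lohvinenko and K. Ralchenko, Maximum likelihood estimation in the fractional Vasicek model, {\it Lithuanian J. Statist.}, {\bf 56} (2017), 77-87.

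\item{[13]} S. Lohvinenko and K. Ralchenko, Asymptotic distribution of the maximum likelihood estimator in the fractional Vasicek model, {\it Theory Probab. Math. Statist.}, {\bf 99} (2019), 149-168.

\item{[14]} B.L.S. Prakasa Rao, Maximum likelihood estimation for sub-fractional Vasicek model, arXiv:2106.03350 (2021).

\item{[15]} D. Revuz and M. Yor, {\it Continuous Martingales and Brownian Motion}, 3rd ed., Springer, Berlin, 1999.

\item{[16]} K. Tanaka, W. Xiao and J. Yu, Maximum likelihood estimation for the fractional Vasicek model, {\it Econometrics}, {\bf 8} (2020), no.3, 1-28.

\item{[17]} C. Tudor, On the Wiener integral with respect to a sub-fractional Brownian motion on an interval, {\it J. Math. Anal. Appl.}, {\bf 351} (2009), 456-468.

\item{[18]} O. Vasicek, An equilibrium characterization of the term structure, {\it J. Financial Econ.}, {\bf 5} (1977), 177-188.

\end{description}
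\end{document}
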